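# Sharp Exponents for Grasping and Fixturing with Many Point Contacts

Claude

*Autonomous unpublished manuscript*

**Abstract** Contact selection is often treated as the problem of choosing $k$ vectors in $\mathbb R^6$ whose convex hull (quality $Q_1$) or Minkowski sum (quality $Q_\infty$) contains a large ball. For arbitrary vectors, the worst-case fraction of $Q_1$ lost by keeping only $k$ candidates is known to have order $k^{-2/5}$. We show that point contacts on a rigid body do better. Up to logarithmic factors, their worst-case loss is $k^{-2/3}$ when they share a force limit, and $k^{-1/2}$ when the limits may differ. For $Q_\infty$ with the ball centered at the origin, the linear program of Schulman, Goldberg and Abbeel has worst-case relative gap $k^{-2/5}$ over point contacts, again up to logarithmic factors. The upper bounds hold for every object, with or without friction, in every ellipsoidal norm. The lower bounds come from polyhedra that depend on $k$ and need not be convex. The first holds for every Coulomb friction coefficient, and the other two use frictionless contacts. Our main tool is an approximation theorem for convex hulls of subsets of ruled semialgebraic sets.

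## 1 Introduction

A fixture with more contacts can resist larger disturbances under the same force limits. Schulman, Goldberg and Abbeel [12] study how to choose $k$ contacts from a large set of candidates, using the two metrics of [7, 9]:

- $Q_1$: the radius of the ball of wrenches that can be resisted when the total contact effort is bounded.
- $Q_\infty$: the same radius when the effort is bounded at each contact separately.

Their algorithms use two benchmarks. The saturation search starts from the quality of all candidates together, and the branch-and-bound search prunes with a linear program. We ask how close $k$ contacts can come to the first benchmark for $Q_1$, and to the second for $Q_\infty$.

These algorithms accept arbitrary vectors. However, the force of a point contact is always perpendicular to its torque, and this relation changes the answers. We prove the following results for point contacts in space.

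- With a common force limit, some $k$ contacts lose only a fraction $O((\log^2k/k)^{2/3})$ of the $Q_1$ quality of all candidates. For every Coulomb coefficient, we construct objects on which every choice loses $\Omega(k^{-2/3})$.
- With unequal force limits, the loss is $O((\log^2k/k)^{1/2})$. There are frictionless examples with loss $\Omega(k^{-1/2})$.
- For $Q_\infty$ with a centered ball, the relative gap of the linear program is $O(k^{-2/5}\log^3k)$. There are frictionless examples with equal force limits and gap $\Omega(k^{-2/5})$.

Thus, with a common force limit, about $\varepsilon^{-3/2}$ contacts suffice to retain a fraction $1-\varepsilon$ of $Q_1$, and that many may be needed. The count for arbitrary vectors is $\varepsilon^{-5/2}$. Our results concern which selections exist, so the lower bounds apply to every algorithm. We make no claims about running time.

## 2 Related Work

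The closest earlier result is the quantitative Steinitz theorem of Kirkpatrick, Mishra and Yap [9]. For arbitrary vectors in fixed dimension $d$, they show that the worst-case relative loss in $Q_1$ is $\Theta(k^{-2/(d-1)})$, and they apply this to grasping. We know of no earlier improvement of this exponent for contact wrenches. Teichmann and Mishra [13] give randomized selection algorithms for $Q_1$. Schulman et al. [12] treat both metrics. Their guarantee allows a logarithmic factor more contacts than the optimum, and they do not bound the gap of their linear program.

Dudley [6] and Bronshtein and Ivanov [5] obtained the bound $O(\varepsilon^{-(d-1)/2})$ for approximating convex bodies by polytopes. It underlies the $\varepsilon$-kernels of Agarwal, Har-Peled and Varadarajan [1]. Better bounds are known for thin bodies [3], but we make no thinness assumption. The last step of our kernel proof adapts the device in [5, 6] of moving each point along its normal before taking a net.

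Section 5 uses a change of the center of polarity, as in Ivanov and Naszódi [8]. Our rounding argument combines randomized rounding [11] with repeated extraction of kernels. The latter idea appears in [2], and Varadarajan and Xiao [14] use it to prepare for sampling.

## 3 Background: Geometry of Contact Wrenches

Let $S$ be a finite set of candidates. A *point contact* at $r_i\in\mathbb R^3$ is described by a compact convex set
$$W_i\subset\{(f,\ r_i\times f): f\in\mathbb R^3\},\qquad 0\in W_i .$$
This excludes soft fingers, which can apply a torque about the contact point.

A wrench $(f,\tau)$ is a *unit wrench* if $|f|=1$ and $f\cdot\tau=0$. The contacts have a *common force limit* if each $W_i$ is the convex hull of $0$ and a compact set $E_i$ of unit wrenches. After a choice of the unit of force, this covers:

- frictionless contacts with equal limits;
- Coulomb contacts with one friction coefficient and one bound on the normal force;
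- arbitrary closed convex friction cones cut off by one bound on $|f|$.

Write $h_A(y)=\max_{x\in A}y\cdot x$. For a compact convex set $K$, the residual radius $r_{\rm res}(K)$ is the radius of the largest ball in $K$ centered at $0$, or zero if there is none. When $0\in K$, it equals $\min_{|y|=1}h_K(y)$ [12, Proposition 1]. For $S'\subset S$,
$$Q_1(S')=r_{\rm res}\Big(\operatorname{conv}\bigcup_{i\in S'}W_i\Big),\qquad Q_\infty(S')=r_{\rm res}\Big(\sum_{i\in S'}W_i\Big).$$
The relaxation in [12, Equation (27)], taken over all directions, has value
$$L_k=\max\Big\{r_{\rm res}\Big(\sum_i z_iW_i\Big):\ 0\le z_i\le1,\ \sum_i z_i\le k\Big\}.\tag{1}$$
An ellipsoidal norm on wrench space, such as the one proposed in [12], amounts to a linear change of coordinates.

### Lines in wrench space

Encode a line $\{a+tb\}$ in $\mathbb R^d$ by $(a,b)$, where $|b|=1$ and $a\cdot b=0$. Call a set *$n$-ruled* if it is covered by a semialgebraic family of lines of dimension at most $n$. The set itself may be finite. What matters is the *complexity* of the family, meaning the sum of the degrees of its defining polynomials.

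An invertible projective map takes an $n$-ruled subset of its domain to an $n$-ruled set. By quantifier elimination, the new complexity is bounded independently of the map.

**Lemma 1.** *In any linear coordinates on $\mathbb R^6$, the following hold with complexity bounded by an absolute constant.*

1. *The cone $\{f\cdot\tau=0\}$ is 4-ruled.*
2. *The set of unit wrenches is 3-ruled.*
3. *The wrenches with $f\neq0$ and $f\cdot\tau=0$ on the boundary of $[-1,1]^6$ form a 3-ruled set.*

*Proof.* For the first claim, use the lines through the origin that lie in the cone.

For a unit vector $f$, let $v(f)=e_3\times f$ if this is nonzero, and $v(f)=e_1$ otherwise. The lines
$$\{(f,\ \alpha\,f\times v(f)+t\,v(f)):t\in\mathbb R\},\qquad |f|=1,\ \alpha\in\mathbb R,$$
form a three-parameter family covering the unit wrenches. Their linear spans are planes that cover all multiples of unit wrenches. Each plane meets the affine hull of a facet of the cube in a line or not at all. This proves the third claim, with the complexity again bounded by quantifier elimination. ∎

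## 4 Kernels of Ruled Sets

An *$\varepsilon$-kernel* of a compact set $A$ is a subset $A'\subset A$ such that $h_{A'}(y)\ge h_A(y)-\varepsilon$ for every unit vector $y$.

**Proposition 1.** *Let $A\subset[-1,1]^d$ be nonempty, compact and $n$-ruled, with $n\ge1$. For $0<\varepsilon\le1/2$, it has an $\varepsilon$-kernel of size*
$$O\big(\varepsilon^{-n/2}\log^2(1/\varepsilon)\big).$$
*The constant depends only on $d$, $n$ and the complexity of the family of lines.*

*Proof.* See appendix.

The lines can sweep out a set of dimension $n+1$, for which a net of spacing $\sqrt\varepsilon$ has about $\varepsilon^{-(n+1)/2}$ points. The proposition saves one dimension. To see why, restrict a linear function to the ruled set. Where its gradient is large, its maximizer over $A$ lies on a boundary of $A$ within that set. Where its gradient is small, the function is either saddle-shaped or almost constant along the lines. The proof handles the intermediate cases by a choice of scales.

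## 5 Selecting Contacts for $Q_1$

**Proposition 2.** *There is an absolute constant $C$ with the following property. For any point contacts, any ellipsoidal norm and any $k\ge2$, some $S'\subset S$ with $|S'|\le k$ satisfies*
$$Q_1(S')\ge\Big(1-C\big(\log^2k/k\big)^{2/n}\Big)\,Q_1(S),$$
*where $n=4$ in general and $n=3$ under a common force limit.*

*Proof.* Use coordinates in which the norm is Euclidean, with unit ball $B$. We may assume that $Q=Q_1(S)>0$ and that $k$ is large. Let $A=\bigcup W_i$ in general, and $A=\{0\}\cup\bigcup E_i$ under a common force limit. By Lemma 1, with one extra line through $0$, the set $A$ is $n$-ruled.

The set $A$ may be much larger than its inscribed ball, so we normalize it first. Its polar
$$P=\{y: y\cdot w\le1\text{ for all }w\in A\}$$
is a convex body contained in $B/Q$. By John's theorem there are a point $c$ and an invertible matrix $T$ with $c+TB\subset P\subset c+6TB$. For $w\in A$ we have $c\cdot w<1$. Define
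$$\tilde w=\frac{T^{\mathsf T}w}{1-c\cdot w}.$$
Then $(c+Tv)\cdot w\le1$ if and only if $v\cdot\tilde w\le1$. So the polar of the image $\tilde A$ lies between $B$ and $6B$. It follows that $\tilde A\subset B$ and $h_{\tilde A}(v)\ge|v|/6$.

The map is projective, so Proposition 1 applies to $\tilde A$. It gives an $\varepsilon$-kernel $\tilde A'$ with at most $k$ points, where $\varepsilon=O((\log^2k/k)^{2/n})$. Thus $h_{\tilde A'}\ge(1-6\varepsilon)h_{\tilde A}$. The polar of the corresponding subset $A'\subset A$ is therefore contained in
$$c+\frac{P-c}{1-6\varepsilon}=\frac{P-6\varepsilon c}{1-6\varepsilon}\subset\frac{1+6\varepsilon}{(1-6\varepsilon)Q}\,B .$$
Hence $\operatorname{conv}A'\supset(1-12\varepsilon)QB$. For each point of $A'$, select one contact that supplies it. ∎

The same proof works when the ball is centered at a load such as gravity, since a translate of $A$ is still $n$-ruled.

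## 6 Rounding the Linear Program for $Q_\infty$

**Proposition 3.** *There is an absolute constant $C$ with the following property. For any point contacts, any ellipsoidal norm and any $k\ge2$, some $S'\subset S$ with $|S'|\le k$ satisfies*
$$Q_\infty(S')\ge\big(1-Ck^{-2/5}\log^3k\big)L_k .$$
*Both radii are measured about the origin.*

*Proof.* See appendix.

A sum of contact wrenches need not satisfy $f\cdot\tau=0$, so Proposition 1 does not apply to the Minkowski sum. We apply it to individual wrenches, one length scale at a time. At each scale we raise the fractional weights of the contacts in a kernel, and afterwards we round independently. In any direction where the rounding has large variance, the raised weights supply enough extra support to compensate.

## 7 Objects That Attain the Bounds

In this section the norm is the Euclidean norm on $(f,\tau)$.

**Proposition 4.** *There is an absolute constant $c>0$ such that, for all sufficiently large $k$, each of the following occurs for a finite set of point contacts on some connected polyhedron. The inequalities hold for every $S'$ with $|S'|\le k$, and their right sides are positive.*

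*(a) For any prescribed Coulomb coefficient $\mu\ge0$, with a common force limit,*
$$Q_1(S')\le(1-ck^{-2/3})\,Q_1(S).$$

*(b) Without friction, with unequal force limits,*
$$Q_1(S')\le(1-ck^{-1/2})\,Q_1(S).$$

*(c) Without friction, with a common force limit,*
$$Q_\infty(S')\le(1-ck^{-2/5})\,L_k.$$

The proofs share three ingredients.

*Realization.* Any finite list of distinct points with prescribed inward normals occurs on a connected polyhedron. Place a small tetrahedron behind each point, with the point interior to a suitably oriented face, and join the tetrahedra by thin rods that avoid the points. A wrench with $f\ne0$ and $f\cdot\tau=0$ is produced by the force $f$ at any point of the line $f\times\tau/|f|^2+\mathbb Rf$. Hence any finite list of such wrenches, with repetitions allowed, comes from frictionless contacts with limits $|f|$.

*Uncovered directions.* Fix a cap $Y$ in the unit sphere $\mathbb S^n$. Given any $s\ge0$ points $\xi$ of that sphere, there is a $v\in Y$ with
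$$v\cdot\xi\le1-\theta_n(s)\ \text{ for all of them},\qquad\theta_n(s)=c_Y(s+1)^{-2/n},\tag{2}$$
where $0<c_Y\le1/2$. This holds because each cap $\{v:v\cdot\xi>1-\theta\}$ has area $O(\theta^{n/2})$. It is the usual covering argument behind lower bounds such as that of [9].

*Dense sets.* We call a finite set $\Xi\subset\mathbb S^n$ *$\delta$-dense* if every unit vector $v$ has $v\cdot\xi\ge1-\delta$ for at least two points $\xi\in\Xi$. Below, $\delta$ is chosen sufficiently small after $k$ is fixed.

### Proof of (a)

Choose a $\delta$-dense set of points $\xi=(\xi_0,\xi_1,\xi_2,\xi_3)\in\mathbb S^3$ whose pairs $(\xi_1,\xi_3)$ are nonzero and pairwise nonparallel. For small $\rho>0$, put $(f_2,\tau)=\rho\xi$. This extends to a unit wrench exactly when
$$f_1^2+f_3^2=1-\rho^2\xi_0^2,\qquad f_1\xi_1+f_3\xi_3=-\rho\,\xi_0\xi_2 .$$
There are two solutions $(f_1,f_3)$. As $\rho\to0$, they tend to the two unit vectors perpendicular to $(\xi_1,\xi_3)$. Take both wrenches as candidates, at first without friction.

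Write a direction as $y=(v,v')$, where $v$ pairs with $(f_2,\tau)$ and $v'$ with $(f_1,f_3)$. Two points $\xi$ satisfy $v\cdot\xi\ge(1-\delta)|v|$. The convex hull of their four vectors $(f_1,f_3)$ contains a centered disc of some radius $\kappa>0$. Since $\Xi$ is finite, one $\kappa$ serves for all pairs and all small $\rho$. So, for $\rho\le\kappa$, one of the four wrenches satisfies
$$y\cdot w\ge(1-\delta)\rho|v|+\kappa|v'|\ge(1-\delta)\rho|y| .$$
Thus $Q_1(S)\ge(1-\delta)\rho$.

For any $k$ contacts, apply (2) with $Y=\{v_0\ge1/2\}$. The resulting direction $(v,0)$ shows that $Q_1(S')\le\rho(1-\theta_3(k))$. This proves the case $\mu=0$.

For $\mu>0$, place the contact for $w=(f,\tau)$ at a point $r$ on its line with $|r|\le2\rho$. Obtain its normal by rotating $f$ away from $e_2$, in the plane of $f$ and $e_2$, through the angle $\varphi=\arctan\mu$. Then $f$ lies on the boundary of the friction cone. With normal force at most $\cos\varphi$, the contact still supplies $w$, so the lower bound on $Q_1(S)$ persists.

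Let $e$ be the unit vector along the tangential component of $f$. Every unit force $f'$ on the boundary of the cone satisfies
$$f'_2-f_2=-\frac{e\cdot e_2}{2\sin\varphi}\,|f'-f|^2\le-\frac{|f'-f|^2}{4\mu}$$
for small $\rho$, because $e\cdot e_2\to\cos\varphi$. For $v\in Y$, its wrench $w'$ therefore obeys
$$(v,0)\cdot(w'-w)\le-\frac{|f'-f|^2}{8\mu}+2\rho|f'-f|\le8\mu\rho^2 .$$
Hence $Q_1(S')\le\rho(1-\theta_3(k))+8\mu\rho^2$. Taking $\rho$ small proves (a). ∎

### Proof of (b)

Use the orthogonal coordinates $a=(f+\tau)/\sqrt2$ and $b=(f-\tau)/\sqrt2$. The relation $f\cdot\tau=0$ becomes $|a|=|b|$. Define
$$X_1=\{(a,b):|a|=|b|,\ a_1^2+a_2^2+|b|^2=1\},$$
$$X_2=\{5(a,b):|a|=|b|=1,\ b_1=-1/4\}.$$
We claim that $h_{X_1\cup X_2}(y)\ge1$ for every unit vector $y=(\alpha,\beta)$.

Suppose that $|\alpha|\le|\beta|/2$, and put $v=(\alpha_1,\alpha_2,\beta)$. There are two points of $X_1$ with $(a_1,a_2,b)=v/|v|$. They have $a_3=\pm t$ with $t\ge\sqrt{3/5}$. Since $|\alpha_3|\le|v|/2$, one of them gives
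$$y\cdot w=|v|+t|\alpha_3|\ge|v|+\frac{\alpha_3^2}{2|v|}\ge1 .$$
Suppose instead that $|\alpha|>|\beta|/2$. In $X_2$, choose $a=\alpha/|\alpha|$ and $b$ with $b\cdot\beta\ge-|\beta|/4$. Then $y\cdot w\ge5|\alpha|/2>1$. This proves the claim.

Wrenches with $f\ne0$ are dense in both sets. So there is a finite set of candidates in $X_1\cup X_2$ with $Q_1(S)\ge1-\delta$.

Let $Y$ be the set of unit vectors with $\alpha_3=0$ within distance $1/8$ of $(0,e_1)$. It is a cap in $\mathbb S^4$. For $y\in Y$ and $w\in X_2$,
$$y\cdot w\le5\big(-1/4+\sqrt2/8\big)<0 .$$
Points of $X_1$ project onto this $\mathbb S^4$. Hence (2) gives $Q_1(S')\le1-\theta_4(k)$. ∎

### Proof of (c)

Choose a $\delta$-dense set $\Xi\subset\mathbb S^3$ with $\xi_3\neq0$ throughout. For each $\xi$, scale the wrench
$$f_1=1,\qquad(f_2,\tau)=\xi,\qquad f_3=-(\xi_1+\xi_0\xi_2)/\xi_3$$
by a positive factor to get a unit wrench $w_\xi$. For small $\eta>0$, add $k$ copies of each of the unit wrenches
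$$w_\pm=\big((-\eta,\,0,\,\pm\sqrt{1-\eta^2}),\ 0\big).$$
Write directions as $y=(y_1,y_3,v)$, paired with $f_1$, $f_3$ and $(f_2,\tau)$.

Spread weight $1$ evenly over the $w_\xi$, and weight $k-1$ evenly over the other candidates. For $|y|=1$, the support function $h$ of this fractional sum satisfies
$$h(y)\ge\frac1{|\Xi|}\sum_\xi(y\cdot w_\xi)^+ +\frac{k-1}2\max\Big\{2\eta(-y_1)^+,\ \sqrt{1-\eta^2}\,|y_3|-\eta\Big\}.$$
Consider minimizing directions along a sequence $\eta\to0$ on which $\min h/\eta$ stays bounded. Any limit direction has $y_3=0$ and $y\cdot w_\xi\le0$ for all $\xi$. It therefore has $-y_1\ge(1-\delta)|v|$, and so $-y_1\ge(1-\delta)/\sqrt2$. Consequently
$$\liminf_{\eta\to0}L_k/\eta\ge(k-1)(1-\delta)/\sqrt2 .\tag{3}$$

Now let $S'$ contain $s$ of the $w_\xi$. Take $v$ and $\theta=\theta_3(s)$ from (2), and put $y=(-(1-\theta),0,v)$. The selected $w_\xi$ contribute nothing in this direction. Each other selected contact contributes $\eta(1-\theta)$. Since $|y|\ge(2-\theta)/\sqrt2$,
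$$Q_\infty(S')\le\frac{k\eta}{\sqrt2}\Big(1-\frac sk\Big)\Big(1-\frac\theta2\Big).$$
If $s\ge k^{3/5}$, then $s/k\ge k^{-2/5}$. Otherwise $\theta=\Omega(k^{-2/5})$. Comparison with (3) proves (c) for large $k$ and small $\delta$ and $\eta$. ∎

The restriction to contact wrenches matters in Proposition 3. If arbitrary vectors are allowed, we can use $(1,\xi)$ with $\xi\in\mathbb S^4$ and copies of $(-\eta,0)$. The same calculation, with $\theta_4$ in place of $\theta_3$, then gives a larger gap than the proposition permits.

## 8 Application to planar parts

A planar wrench is a vector $(f_1,f_2,\tau)\in\mathbb R^3$, so the theorem of [9] gives a loss of $O(1/k)$ in $Q_1$. Under a common force limit, the sets $E_i$ lie on the cylinder $f_1^2+f_2^2=1$, which is 1-ruled. The proof of Proposition 2 then gives a loss of
$$O(k^{-2}\log^4k).$$

The exponent is again sharp. For $\xi$ in a $\delta$-dense subset of $\mathbb S^1$, take the frictionless wrenches
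$$\big(\pm\sqrt{1-\xi_0^2/4},\ \xi_0/2,\ \xi_1/2\big),$$
realized by small triangles joined by thin strips. Their support function at $y=(y_1,v)$ is at least $\frac{\sqrt3}2|y_1|+\frac{1-\delta}2|v|$, so $Q_1(S)\ge(1-\delta)/2$. By (2), any $k$ of them have quality at most $(1-\theta_1(k))/2$. The loss is therefore $\Omega(k^{-2})$.

## 9 Conclusions

Point contact wrenches lie on a ruled quadric, and this makes their convex hulls easier to approximate than those of arbitrary vectors. We used this fact to determine the worst-case exponents for selection under $Q_1$ and for the centered linear relaxation of $Q_\infty$. No selection method can improve these exponents relative to the two benchmarks.

We have not determined the powers of the logarithm. Our examples also leave room for better rates on convex objects, and for a smaller $Q_\infty$ gap at a fixed positive friction coefficient.

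## Appendix

### Proof of Proposition 1

We use the Yomdin–Gromov algebraic lemma in the following form (see [4, Section 1.1.1]). A semialgebraic subset of $[0,1]^p$ of dimension at most $n$ is the union of the images of boundedly many $C^2$ maps on $(0,1)^n$, whose derivatives of order at most two are bounded. Both bounds depend only on $p$, $n$ and the complexity.

**Charts.** Apply the lemma, after rescaling, to the lines of the family that meet the cube. This covers $A$ by $O(1)$ charts
$$x(u,t)=a(u)+t\,b(u),\qquad u\in(0,1)^n,\quad|t|\le1,$$
where $a$ and $b$ have $C^2$ norm $O(1)$. Here $b$ has been multiplied by $\sqrt d$.

For each unit vector $y$, fix a maximizer $x_y$ of $y\cdot x$ over $A$, a chart containing it, and coordinates $(u_y,t_y)$. We will partition the unit sphere into the required number of classes so that
$$y\cdot(x_{y'}-x_y)\ge-O(\varepsilon)\tag{4}$$
whenever $y$ and $y'$ belong to one class. One maximizer from each class then forms an $O(\varepsilon)$-kernel, and rescaling $\varepsilon$ finishes the proof.

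First partition by chart. For $y,y'$ in one chart, put $\Delta u=u_{y'}-u_y$ and $\Delta t=t_{y'}-t_y$. The chart is affine in $t$, so Taylor expansion in $u$ gives
$$0\ge D(y,y'):=\frac{y\cdot(x_{y'}-x_y)}{\kappa}=g\cdot\Delta u+\lambda\,\Delta t+(\gamma\cdot\Delta u)\Delta t+R .$$
Here $g$, $\lambda$ and $\gamma$ depend only on $y$. We fix the constant $\kappa$ large enough that $|g|,|\lambda|,|\gamma|\le1$ and $|R|\le|\Delta u|^2$.

**Scales.** Let $s_0$ be the power of two in $(\sqrt\varepsilon/2,\sqrt\varepsilon]$. For a power of two $s\in[s_0,1]$, let $m(s)$ be the least power of two that is at least $\max(s,|\gamma|)$. Assign to $y$ the least such $s$ for which
$$|g|\le s\quad\text{and}\quad|\lambda|\le m(s)\,s .$$
The value $s=1$ always qualifies. Put $m=m(s)$ and $\nu_y=(g/s,\ \lambda/(ms))$. Then $|\nu_y|\le\sqrt2$. Since $m(s/2)\ge m/2$, minimality gives
$$|\nu_y|\ge1/4\qquad\text{if }s>s_0 .\tag{5}$$

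Partition by the pair $(s,m)$, which takes $O(\log^2(1/\varepsilon))$ values. It remains to split each part into $O(s_0^{-n})$ classes satisfying (4).

Within a part, set $P_y=(u_y/s,\ mt_y/s)$, and write $\Delta=P_{y'}-P_y=(U,T)$. Then
$$0\ge\frac{D(y,y')}{s^2}=\nu_y\cdot\Delta+\Big(\frac\gamma m\cdot U\Big)T+R',\qquad|R'|\le|U|^2 .\tag{6}$$

**Groups of bounded diameter.** We split the part into $O(s^{-n})$ groups, in each of which the points $P_y$ have diameter $O(1)$.

If $m=s$, group by the unit grid cube containing $u_y/s$. This suffices because $|T|\le2$.

If $m>s$, then $1/2<|\gamma|/m\le1$. First group by a unit vector $e$, taken from a fixed finite net, such that $e\cdot\gamma/m\ge1/3$. Then group by the unit grid cube containing
$$(u_y-mt_ye/6)/s .$$
There are $O(s^{-n})$ such cubes. Within one group, $U=Te/6+E$ with $|E|\le\sqrt n$. Substitution in (6) gives
$$0\ge\frac{T^2}{18}-\frac{T^2}{36}-O(|T|+1).$$
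So $T=O(1)$, and hence $U=O(1)$.

If $s=s_0$, then (6) now gives $|D|=O(s_0^2)$ within each group, and we are done.

**Refining a group.** Suppose that $s>s_0$, and let $N_y=\nu_y/|\nu_y|$. The last two terms in (6) have total absolute value at most $2|\Delta|^2$. Using (5), and then exchanging $y$ and $y'$, we get
$$N_y\cdot\Delta\le8|\Delta|^2,\qquad N_{y'}\cdot\Delta\ge-8|\Delta|^2 .\tag{7}$$
Put $\Delta'=N_{y'}-N_y$. Then $\Delta'\cdot\Delta\ge-16|\Delta|^2$, so
$$|\Delta+\Delta'/64|^2\ge|\Delta|^2/2+|\Delta'|^2/64^2 .\tag{8}$$

Let $c_0=1/100$. Split the group into $O(1)$ subgroups in which the $P_y$ have diameter at most $c_0$ and the $N_y$ lie within $c_0$ of one unit vector $N$. By (7),
$$|N\cdot\Delta|\le9c_0|\Delta| .$$
Since $\Delta'$ is orthogonal to $N_y+N_{y'}$, we also have $|N\cdot\Delta'|\le c_0|\Delta'|$.

Let $\Phi(y)$ be the orthogonal projection of $P_y+N_y/64$ onto $N^\perp$. The last two bounds and (8) imply
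$$|\Delta|+|\Delta'|=O\big(|\Phi(y')-\Phi(y)|\big).$$
The image of $\Phi$ has bounded diameter in an $n$-dimensional space. Divide it into $O((s/s_0)^n)$ cells of diameter at most $s_0/s$, and take their preimages as the final classes.

Within a class, $|\Delta|$ and $|\Delta'|$ are $O(s_0/s)$. By (7),
$$N_y\cdot\Delta=N_{y'}\cdot\Delta-\Delta'\cdot\Delta\ge-O(s_0^2/s^2).$$
Equation (6) now gives $D\ge-O(s_0^2)$, which is (4). The number of classes in the part is $O(s^{-n})\cdot O((s/s_0)^n)=O(s_0^{-n})$. ∎

### Proof of Proposition 3

We may assume that $L_k>0$ and that $k$ is large. Put $\varepsilon=k^{-2/5}\log^3k$. Let $z$ be an optimal solution of (1) multiplied by $1-\varepsilon$, and set
$$K=\sum_iz_iW_i,\qquad K_0=K\cap(-K).$$
The set $K_0$ contains the ball of radius $(1-\varepsilon)L_k$. So it suffices to find at most $k$ contacts whose sum contains $(1-O(\varepsilon))K_0$. This statement is invariant under linear maps.

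**Normalization.** By John's theorem, choose coordinates with $\rho B\subset K_0\subset\sqrt6\rho B$, where $B$ is the Euclidean unit ball and $\rho=1/480$. Write $\|\cdot\|$ for the maximum norm.

Suppose that $x\in K_0$ and $x=\sum z_iq_i$ with $q_i\in W_i$. Every partial sum $x_I=\sum_{i\in I}z_iq_i$ lies in $K$. Also $-x_I=x_{S\setminus I}-x\in2K$. Thus $x_I\in2K_0$, and $|x_I|\le5\rho$. Apply this for each of the six coordinates and each sign, taking $I$ to be the indices at which that coordinate of $q_i$ has that sign. We obtain
$$\sum_iz_i\|q_i\|\le60\rho=1/8 .\tag{9}$$

**Raising the weights.** Let $\lambda=11\log k$ and $\Lambda=C_1\lambda$, where $C_1$ is a large absolute constant. Choose the integer $J$ with $\log k/\varepsilon\le2^J<2\log k/\varepsilon$. For $0\le j\le J$, put
$$\ell_j=4^{-j},\qquad\varepsilon_j=\frac{2^j\varepsilon}{\Lambda\log k}\le\frac12 .$$

Start with $p_i=z_i$, and call contact $i$ *open* while $p_i<1$. Run stages $j=0,\dots,J$, where stage $j$ lasts for time $\Lambda2^j$.

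During stage $j$, consider the wrenches $w$ of open contacts with $\|w\|=\ell_j$. End the stage early if there are none. Otherwise, by Lemma 1(3) and Proposition 1, this set has an $\ell_j\varepsilon_j$-kernel of size $O(\varepsilon_j^{-3/2}\log^2k)$. Choose an open contact supplying each kernel point, and increase the weights of the chosen contacts at unit rate. Recompute whenever a weight reaches $1$, which happens only finitely often.

Let $p_i=z_i+b_i$ denote the final weights, and let $U$ be the set of contacts that are still open. Then
$$\sum_ib_i\le\sum_j\Lambda2^j\cdot O(\varepsilon_j^{-3/2}\log^2k)=O(\varepsilon^{-3/2}\log^6k)=o(\varepsilon k).$$
Form $S'$ by including each $i$ independently with probability $p_i$. Its size has mean at most $(1-\varepsilon/2)k$ and variance at most $k$. By Chebyshev's inequality, $|S'|\le k$ with probability $1-o(1)$.

**The gain in one direction.** Fix a unit vector $y$, and let
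$$a_i=h_{W_i\cap[-1,1]^6}(y)\ge0 .$$
Let $M_j$ be the maximum of $(y\cdot w)^+$ over $w\in\bigcup_{i\in U}W_i$ with $\|w\|=\ell_j$, or zero if there is no such $w$. Put
$$H=\sum_j2^jM_j,\qquad M=4H+3\ell_J,\qquad G=\sum_ib_ia_i .$$

Let $i\in U$ and $w\in W_i$. If $\ell_j\le\|w\|<4\ell_j$, shrinking $w$ to norm $\ell_j$ shows that $y\cdot w\le4M_j$. If $\|w\|<\ell_J$, then $y\cdot w\le3\ell_J$. Hence $a_i\le M$ for $i\in U$.

The contacts in $U$ were open throughout. So at every moment of stage $j$, some contact being raised has $a_i\ge M_j-\ell_j\varepsilon_j$. If the stage ended early, then $M_j=0$. Since $J=O(\log k)$,
$$G\ge\sum_j\Lambda2^j(M_j-\ell_j\varepsilon_j)=\Lambda H-O(\varepsilon).\tag{10}$$

**The mean.** Choose $x=\sum z_iq_i\in K_0$ with $y\cdot x=h_{K_0}(y)$. Put $c_i=(y\cdot q_i)^+$ if $\|q_i\|\le1$, and $c_i=0$ otherwise. Then $0\le c_i\le a_i$.

If $\|q_i\|>1$, then $z_i\,y\cdot q_i\le z_i\|q_i\|a_i$. By (9), these terms with $i\in U$ sum to at most $M$. For such an index outside $U$, we have $b_i=1-z_i\ge7/8$, so $z_i\|q_i\|\le b_i/4$. Therefore
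$$\sum_iz_ic_i\ge h_{K_0}(y)-M-G/4 .\tag{11}$$
The random sum $F(y)=\sum_{i\in S'}a_i$ has mean $\sum z_ic_i+\Gamma$, where
$$\Gamma=G+\sum_iz_i(a_i-c_i)\ge G .$$

**The fluctuation.** By (9), the indices with $\ell_j\le\|q_i\|<4\ell_j$ have total $z$-weight at most $1/(8\ell_j)$. Those in $U$ have $c_i\le4M_j$. The indices with $\|q_i\|<\ell_J$ have $c_i^2\le6\ell_J\|q_i\|$. Summing, we get
$$\sum_{i\in U}z_ic_i^2\le2H^2+\ell_J .$$
Using $a_i^2\le2c_i^2+2(a_i-c_i)^2$, and $a_i\le M$ on $U$, we obtain
$$V:=\sum_{i\in U}p_ia_i^2\le4H^2+2\ell_J+2M\Gamma .\tag{12}$$

Only the contacts in $U$ are random. A sum of independent nonnegative variables whose second moments total $V$ falls more than $\sqrt{2\lambda V}$ below its mean with probability at most $e^{-\lambda}$ [10]. By (12),
$$\sqrt{2\lambda V}\le3\sqrt\lambda\,H+2\sqrt{\lambda\ell_J}+\Gamma/2+2\lambda M=\Gamma/2+O(\lambda H+\varepsilon).$$
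Combine this with (11) and then (10). With probability at least $1-k^{-11}$,
$$F(y)\ge h_{K_0}(y)+G/4-O(\lambda H+\varepsilon)\ge h_{K_0}(y)-O(\varepsilon).\tag{13}$$
The constants in these error terms do not depend on $C_1$, so the last inequality holds once $C_1$ is large.

**All directions.** Take a $k^{-2}$-net of $\mathbb S^5$ with $O(k^{10})$ points. With positive probability, $|S'|\le k$ and (13) holds on the whole net. In that event $F$ is $\sqrt6k$-Lipschitz, and $h_{K_0}$ is 1-Lipschitz. So (13) extends to all unit vectors with an additional error $O(1/k)$. Since $h_{K_0}\ge\rho$ on the unit sphere,
$$\sum_{i\in S'}W_i\supset(1-O(\varepsilon))K_0 .\qquad∎$$
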